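\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{\bf A duality between L\'evy processes and curved boundaries, and the solution of the first passage Fredholm equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The law of the time at which a L\'evy process without positive jumps reaches a curve satisfies a Fredholm equation of the first kind. We solve this equation for every such process and every curve $b$ for which $-b''$ is completely monotone. Up to sign, such a curve is the Laplace exponent of a second L\'evy process, and the transposed equation is the first passage equation of that process, with exponent and boundary exchanged. This gives an exact identity between the two passage problems, jointly over any number of levels and with no further conditions. It follows that the maximum of the process minus the curve, up to an exponential time, is a mixture of exponentials, and we show that this property characterizes the class of curves. We also obtain a monotone algorithm with an error bound, a sharp martingale inequality, formulas for Brownian motion between two boundaries and in a moving ball, and a convergent series for boundaries which need not be concave.
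\end{abstract}

\section{Introduction}

A basic problem in probability and sequential analysis is to find the law of the time at which a process first reaches a curve. Let $X$ be a L\'evy process with no positive jumps, started at $0$, and let $\psi$ be its Laplace exponent, so that $Ee^{\theta X_t}=e^{t\psi(\theta)}$ for $\theta\geq0$. Brownian motion is the case $\psi(\theta)=\half\theta^2$. Given a continuous function $b$ with $b(0)=0$, put
\[
\tau_x=\inf\{t\geq0: X_t\geq x+b(t)\},\qquad x>0.
\]
For suitable $\theta$, optional stopping gives the Fredholm equation of the first kind
\begin{equation}\label{fred}
\int_0^\infty k(t,\theta)\,P(\tau_x\in\dd t)=e^{-x\theta},
\qquad k(t,\theta)=\exp\{\theta b(t)-t\psi(\theta)\};
\end{equation}
see Shepp (1967) and Novikov (1981). For Brownian motion, Chae, Martin and Walker (2017) treat \eqref{fred} as the problem of recovering a mixing density, and solve it numerically by a multiplicative iteration. They leave the case of two boundaries for future work. Christensen, Fischer and Hallmann (2023) show that the Brownian equation has only one solution with a continuous density when the boundary is continuously differentiable and grows at most linearly.

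When $b=0$, equation \eqref{fred} gives the classical formula
\begin{equation}\label{flat}
Ee^{-q\tau_x}=e^{-x\Phi(q)},\qquad q>0,
\end{equation}
where $\Phi(q)$ is the positive root of $\psi(\theta)=q$. A linear boundary can be absorbed into the drift. For curved boundaries one can iterate a Volterra equation, as in Peskir (2002), but the other exact solutions known to us depend on a special process. For Brownian motion they include the square root (Breiman, 1967; Shepp, 1967), the parabola (Salminen, 1988; Groeneboom, 1989), and transforms of these (Alili and Patie, 2010). Novikov (1981) treats a stable process with its self--similar boundary, and Picard and Lef\`evre (1996) treat counting processes.

A different approach for Brownian motion is to choose a measure first and accept the boundary that it produces. This is the method of mixtures, or of images; see Robbins and Siegmund (1970), Daniels (1982), Lerche (1986) and Kahale (2008). Its difficulty is in finding the measure for a prescribed curve (Christensen, Hallmann and Klein, 2024).

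In this paper we integrate the kernel in \eqref{fred} over its other variable. Suppose that $-b$ is itself the Laplace exponent of a L\'evy process $Y$ with no positive jumps, and let
\[
T_q=\inf\{\theta\geq0: Y_\theta\geq q-\psi(\theta)\},\qquad q>0.
\]
Thus the boundary has become a process, and the process a boundary. The Fredholm equation for $T_q$ has the same kernel $k$, transposed, and we shall deduce that
\begin{equation}\label{dual1}
Ee^{-q\tau_x}=Ee^{-xT_q},\qquad x,q>0.
\end{equation}
So \eqref{flat} remains true for curved boundaries, and for every $X$, once the root of $\psi(\theta)=q$ is replaced by the first root of the random equation $\psi(\theta)+Y_\theta=q$. The curves covered include all concave powers up to the parabola, logarithms, and exponential approaches to a limit. To our knowledge \eqref{dual1} is new even for Brownian motion. Identities which exchange times and Laplace arguments have appeared in a different setting in Bryc and Wang (2018).

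Section~2 proves a stronger form of \eqref{dual1}, which determines the law of the whole process $(\tau_x)_{x>0}$. Section~3 gives an algorithm for $T_q$ and studies its convergence. Section~4 identifies the law of the maximum and shows that our class of curves is the largest possible. Section~5 is about Brownian motion, including the problem with two boundaries. Section~6 removes the sign condition on the curve, at the price of replacing the expectation by a series, and Section~7 concludes.

\section{The duality}

Let $\BB$ be the set of continuous functions $b$ on $[0,\infty)$ such that $b(0)=0$ and $-b''$ is completely monotone on $(0,\infty)$. For $b\in\BB$, Bernstein's theorem gives
\[
-b''(t)=\sigma^2+\int_{(0,\infty)} e^{-tz}z^2\,\Pi(\dd z).
\]
Continuity at $0$ implies $\int_0^1t|b''(t)|\,\dd t<\infty$, which is the condition $\int(1\wedge z^2)\,\Pi(\dd z)<\infty$. By the L\'evy--Khintchine formula, $b\in\BB$ if and only if there is a L\'evy process $Y$ without positive jumps such that
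\[
Ee^{tY_\theta}=e^{\theta\chi(t)},\qquad \chi=-b.
\]
The non--decreasing members of $\BB$ are the Bernstein functions vanishing at $0$, and for these $S=-Y$ is a subordinator. Some examples, with $c,r>0$, are as follows.
\begin{center}
\begin{tabular}{ll}
$b(t)$ & dual process\\ \hline
$ct^\gamma$, $0<\gamma<1$ & $S$ is a stable subordinator\\
$c\log(1+rt)$ & $S$ is a gamma process\\
$c(\sqrt{r+t}-\sqrt r)$ & $S$ is an inverse Gaussian process\\
$c(1-e^{-rt})$ & $S/r$ is a Poisson process\\
$-ct^\gamma$, $1<\gamma\leq2$ & $Y$ is stable, and Brownian if $\gamma=2$
\end{tabular}
\end{center}
The class is closed under sums and contains all linear functions through the origin.

We take $X$ and $Y$ to be independent, and allow either to be monotone or deterministic. Standard facts on L\'evy processes are taken from Kyprianou (2014). Passage times may be infinite; we set $e^{-\infty}=0$, and $k=0$ if either argument is infinite. We start with the usual argument behind \eqref{fred}.

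\begin{lemma}\label{wald}
Let $h$ be continuous with $h(0)>0$, and let $\rho=\inf\{t:X_t\geq h(t)\}$. If $\theta>0$ and $\limsup_{t\to\infty}h(t)/t<\psi'(\theta)$, then
\[
E\big[e^{\theta h(\rho)-\rho\psi(\theta)};\,\rho<\infty\big]=1.
\]
\end{lemma}

\begin{proof}
There are no positive jumps, so $X_\rho=h(\rho)$ when $\rho<\infty$. By optional stopping,
\[
E\big[e^{\theta h(\rho)-\rho\psi(\theta)};\,\rho\leq t\big]
=E\big[e^{\theta X_t-t\psi(\theta)};\,\rho\leq t\big]=P^\theta(\rho\leq t),
\]
where under $P^\theta$ the process $X$ is L\'evy with exponent $\psi(\theta+\cdot)-\psi(\theta)$. Under this law $X_t/t\to\psi'(\theta)$ almost surely, so $P^\theta(\rho<\infty)=1$.
\end{proof}

The lemma restricts the range of $\theta$. What makes the duality unconditional is that each passage time always falls in the range allowed for the other. By convexity, $\psi(\theta)/\theta$ and $\chi(t)/t$ increase to limits $\psi_\infty$ and $\chi_\infty$ in $(-\infty,\infty]$. Define
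\[
\Theta=\{\theta>0:\psi(\theta)+\chi_\infty\theta>0\},\qquad
\TT=\{t>0:\chi(t)+\psi_\infty t>0\}.
\]
Write $\mathcal F$ and $\mathcal G$ for the usual filtrations of $X$ and $Y$, and put $\tau_0=T_0=0$.

\begin{lemma}\label{pair}
Let $b\in\BB$. For $x,y>0$ we have $\tau_x\in\TT\cup\{\infty\}$ and $T_y\in\Theta\cup\{\infty\}$ almost surely. If $0\leq x'<x$ and $0\leq y'<y$, then
\begin{align}
E[k(\tau_x,\theta)\mid\mathcal F_{\tau_{x'}}]&=e^{-(x-x')\theta}\,k(\tau_{x'},\theta),\qquad\theta\in\Theta,\label{m1}\\
E[k(t,T_y)\mid\mathcal G_{T_{y'}}]&=e^{-(y-y')t}\,k(t,T_{y'}),\qquad t\in\TT.\label{m2}
\end{align}
\end{lemma}

\begin{proof}
Since $k(t,\theta)=\exp\{-\theta\chi(t)-t\psi(\theta)\}$, the roles of $X$ and $Y$ are symmetric, and it is enough to prove the statements about $\tau_x$.

If $\psi_\infty<\infty$, then $Ee^{\theta(X_t-\psi_\infty t)}\leq1$ for all $\theta$. Letting $\theta\to\infty$ and using right continuity, we find that almost surely $X_t\leq\psi_\infty t$ for all $t>0$. This is trivially true also if $\psi_\infty=\infty$. Now $\tau_x>0$, and when $t=\tau_x$ is finite,
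\[
0<x=X_t+\chi(t)\leq\psi_\infty t+\chi(t).
\]
Hence $\tau_x\in\TT$.

For $\theta\in\Theta$ we have $\psi'(\theta)\geq\psi(\theta)/\theta>-\chi_\infty=\lim_{t\to\infty} b(t)/t$. Both sides of \eqref{m1} vanish if $\tau_{x'}=\infty$. If $\tau_{x'}=s<\infty$, then $\rho=\tau_x-s$ is the passage time of $X_{s+\cdot}-X_s$ over $h(t)=x-x'+b(s+t)-b(s)$, and for finite $\rho$,
\[
e^{\theta h(\rho)-\rho\psi(\theta)}=e^{(x-x')\theta}\,k(\tau_x,\theta)/k(s,\theta).
\]
The strong Markov property and Lemma~\ref{wald} now give \eqref{m1}.
\end{proof}

Taking $x'=y'=0$ gives \eqref{fred} together with its transpose,
\begin{equation}\label{trans}
Ek(\tau_x,\theta)=e^{-x\theta}\quad(\theta\in\Theta),\qquad
Ek(t,T_y)=e^{-yt}\quad(t\in\TT).
\end{equation}
Both sides of \eqref{dual1} are therefore equal to $Ek(\tau_x,T_q)$. Our main result extends this to any number of levels.

\begin{theorem}\label{main}
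Let $X$ be any L\'evy process without positive jumps and let $b\in\BB$. For all $0=x_0<x_1<\dots<x_n$ and $0=y_0<y_1<\dots<y_n$,
\begin{equation}\label{dual}
E\exp\Big\{-\sum_{l=1}^n(y_l-y_{l-1})\,\tau_{x_{n+1-l}}\Big\}
=E\exp\Big\{-\sum_{l=1}^n(x_l-x_{l-1})\,T_{y_{n+1-l}}\Big\}.
\end{equation}
Moreover, $P(\tau_x\in\dd t)$ is the only non--negative measure on $\TT$ which satisfies \eqref{fred} for all $\theta\in\Theta$.
\end{theorem}

\begin{proof}
Put $\xi_i=x_i-x_{i-1}$, $\eta_j=y_j-y_{j-1}$ and $K_{i,j}=k(\tau_{x_i},T_{y_j})$. For $i,j\geq1$, independence and Lemma~\ref{pair} give
\begin{equation}\label{two}
\begin{aligned}
E[K_{i,j}\mid\mathcal F_{\tau_{x_{i-1}}}\vee\mathcal G_\infty]&=\exp(-\xi_iT_{y_j})\,K_{i-1,j},\\
E[K_{i,j}\mid\mathcal F_\infty\vee\mathcal G_{T_{y_{j-1}}}]&=\exp(-\eta_j\tau_{x_i})\,K_{i,j-1}.
\end{aligned}
\end{equation}
Define
\[
A_{i,j}=E\Big[K_{i,j}\exp\Big\{-\sum_{l=j+1}^n\eta_l\,\tau_{x_{n+1-l}}-\sum_{l=i+1}^n\xi_l\,T_{y_{n+1-l}}\Big\}\Big].
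\]
Since $k(t,0)=k(0,\theta)=1$ for finite $t$ and $\theta$, the two sides of \eqref{dual} are $A_{n,0}$ and $A_{0,n}$.

Suppose $i+j=n+1$. The exponential in $A_{i,j}$ then involves only $\tau_{x_1},\dots,\tau_{x_{i-1}}$ and $T_{y_1},\dots,T_{y_{j-1}}$, so it is measurable with respect to both $\sigma$--fields in \eqref{two}. The first relation gives $A_{i,j}=A_{i-1,j}$, and the second gives $A_{i,j}=A_{i,j-1}$. Hence $A_{i,n-i}=A_{i-1,n-i+1}$ for $i=1,\dots,n$, which proves \eqref{dual}.

Finally, let $\mu$ be a non--negative measure on $\TT$ with $\int k(t,\theta)\,\mu(\dd t)=e^{-x\theta}$ for $\theta\in\Theta$. Substitute $\theta=T_q$ and take expectations. Tonelli's theorem and \eqref{trans} give
\[
\int e^{-qt}\,\mu(\dd t)=Ee^{-xT_q}=Ee^{-q\tau_x},\qquad q>0,
\]
and this determines $\mu$.
\end{proof}

The positive numbers $y_l-y_{l-1}$ are arbitrary, so \eqref{dual} determines all the finite--dimensional laws of $(\tau_x)$. Equivalently, it determines the law of the running maximum of $X_t-b(t)$ as a process. For $b=0$ we have $T_y=\Phi(y)$, and we recover the fact that $(\tau_x)$ has stationary independent increments with exponent $\Phi$.

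The identity pairs problems which look unrelated. An $\alpha$--stable process with drift $t^\beta$ is dual to a $\beta$--stable process with drift $t^\alpha$, for $\alpha,\beta\in(1,2]$. The curve $b=-\psi$ is self--dual, so the passage times of $X_t+\psi(t)$ satisfy
\[
Ee^{-q\tau_x}=Ee^{-x\tau_q}.
\]
Brownian motion with parabolic drift is one instance.

\section{Convergence properties of an algorithm}

For a non--decreasing boundary the dual problem is much easier than the original one, because it involves a monotone process. Let $b\in\BB$ be non--decreasing, with subordinator $S$. We assume that $\psi$ takes a positive value, since otherwise $\tau_x=\infty$. Then $\Phi$ is increasing and concave, and a finite $T_q$ is the least solution of $\theta=\Phi(q+S_\theta)$. This suggests the iteration
\begin{equation}\label{iter}
\theta_0=0,\qquad\theta_m=\Phi(q+S_{\theta_{m-1}}),\quad m\geq1.
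\end{equation}
Each step needs one new increment of $S$. There is no grid, and the same run serves for every $x$.

\begin{theorem}\label{conv}
Almost surely $\theta_m$ increases to $T_q$, and so $Ee^{-x\theta_m}$ decreases to $Ee^{-q\tau_x}$. If $r=b(x\Phi'(q))/x<1$, then
\[
0\leq Ee^{-x\theta_m}-Ee^{-q\tau_x}\leq\frac{r^m}{1-r}.
\]
\end{theorem}

\begin{proof}
The map $\theta\mapsto\Phi(q+S_\theta)$ is non--decreasing, and it fixes $T_q$ when $T_q<\infty$. By induction, $\theta_{m-1}\leq\theta_m\leq T_q$. Also $\theta_m$ is $\mathcal G_{\theta_{m-1}}$--measurable, so each $\theta_m$ is a stopping time. On the event that the limit $\theta_\infty$ is finite, quasi--left--continuity of L\'evy processes gives $S_{\theta_m}\to S_{\theta_\infty}$ almost surely. Then $\psi(\theta_\infty)=q+S_{\theta_\infty}$, so $T_q\leq\theta_\infty$. Thus $\theta_\infty=T_q$, and the first claim follows from \eqref{dual1}.

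Put $\Delta_m=\theta_m-\theta_{m-1}$ and $d_m=E(e^{-x\theta_{m-1}}-e^{-x\theta_m})$. Concavity gives $\Delta_{m+1}\leq\Phi'(q)(S_{\theta_m}-S_{\theta_{m-1}})$. By the strong Markov property,
\[
E[1-e^{-x\Delta_{m+1}}\mid\mathcal G_{\theta_{m-1}}]\leq1-e^{-\Delta_mb(x\Phi'(q))}\leq rx\Delta_m.
\]
Multiply by $e^{-x\theta_m}$ and use $x\Delta_m\leq e^{x\Delta_m}-1$ to get $d_{m+1}\leq rd_m$. The error is $\sum_{l>m}d_l$, and $d_1\leq1$.
\end{proof}

For illustration, let $X$ be Brownian motion and $b(t)=c\sqrt t$. An increment of $S$ over a time $\Delta$ has the law of $c^2\Delta^2/(2Z^2)$, with $Z$ standard normal. So \eqref{iter} becomes
\[
\theta_1=\sqrt{2q},\qquad
\theta_{m+1}^2=\theta_m^2+c^2(\theta_m-\theta_{m-1})^2/Z_m^2,
\]
with independent standard normal $Z_m$. The boundary $1+0.1\sqrt t$ used by Chae et al.\ (2017) has $r=0.1\,(2q)^{-1/4}$. At $q=\half$, each step reduces the bound on the bias by a factor of ten.

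\section{The mixing distribution of the maximum}

Let $\ee$ be a standard exponential variable, independent of $X$ and $Y$, and put
\[
M_q=\sup_{0\leq t\leq\ee/q}\{X_t-b(t)\},\qquad M_0=\sup_{t\geq0}\{X_t-b(t)\}.
\]
For linear $b$ the law of $M_q$ is exponential, a fact at the base of fluctuation theory for these processes. The next result gives the corresponding statement for curves and determines exactly when it holds. We use the conventions $\ee/\infty=0$ and $\ee/0=\infty$.

\begin{theorem}\label{mix}
Let $b$ be continuous with $b(0)=0$.
\begin{enumerate}
\item[(a)] If $b\in\BB$, then for every $X$ and $q>0$, $M_q$ has the law of $\ee/T_q$. Also $M_0$ has the law of $\ee/T_{0+}$, where $T_{0+}=\inf\{\theta:Y_\theta+\psi(\theta)>0\}$.
\item[(b)] Conversely, suppose that $x\mapsto P(M_q>x)$ is completely monotone for every $q>0$ and every process $X_t=\sigma B_t+\delta t$, where $B$ is standard Brownian motion and $\sigma,\delta>0$. Then $b\in\BB$.
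\end{enumerate}
\end{theorem}

\begin{proof}
For any $b$ and all $x>0$,
\[
P(M_q>x)\leq Ee^{-q\tau_x}\leq P(M_q\geq x).
\]
If one of these three functions of $x$ is continuous, they coincide. So \eqref{dual1} gives $P(M_q>x)=Ee^{-xT_q}$, which is the first part of (a). The second follows by monotone convergence as $q\downarrow0$.

For (b) we use the following fact. Inequalities of the form $(-1)^jF^{(j)}\geq0$, $j\geq j_0$, understood in the sense of distributions, are preserved under locally bounded, almost everywhere limits. A function satisfying them agrees almost everywhere with a smooth one, since its derivatives of all high orders are measures.

Take $\delta\geq1+|b(1)|$ and let $g_\delta(x)=\inf\{t:\delta t-b(t)\geq x\}$, so that $g_\delta(1)\leq1$. As $\sigma\to0$, $\sigma B\to0$ locally uniformly. Hence every limit point of $\tau_x$ lies between $g_\delta(x-)$ and $g_\delta(x+)$, and
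\[
Ee^{-q\tau_x}\to e^{-qg_\delta(x)}
\]
for all but countably many $x$. The functions on the left are completely monotone. The limit is monotone and agrees almost everywhere with a completely monotone function, so it is completely monotone. It is positive at $x=1$, hence everywhere, and so $g_\delta$ is finite. Letting $q\to0$ in $(1-e^{-qg_\delta})/q$ gives $(-1)^{j+1}g_\delta^{(j)}\geq0$ for $j\geq1$.

Now consider
\[
f_\delta(y)=\delta g_\delta(\delta y)-\delta y=b(g_\delta(\delta y)).
\]
The first expression shows that $(-1)^{j+1}f_\delta^{(j)}\geq0$ for $j\geq2$. As $\delta\to\infty$, $g_\delta(\delta y)=\inf\{t:t-b(t)/\delta\geq y\}$ tends to $y$ locally uniformly. So the second expression shows that $f_\delta\to b$ locally uniformly, and $-b''$ is completely monotone.
\end{proof}

Part (b) shows that $\BB$ cannot be enlarged. For a curve outside $\BB$, a formula of the form \eqref{dual1} fails for some $X$ and $q$, whatever non--negative random variable is put in place of $T_q$.

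Part (a) implies that $M_q$ has a completely monotone density on $(0,\infty)$. It also implies that $M_q$ is infinitely divisible for $q>0$, as every mixture of exponential laws is (Steutel, 1967). Another consequence is that
\[
P(M_0=\infty)=P(T_{0+}=0).
\]
For non--decreasing $b$, this says that $X_t-b(t)$ is almost surely unbounded above exactly when $S_\theta<\psi(\theta)$ for arbitrarily small $\theta$, almost surely. Upper functions of $X$ at infinity thus correspond to lower functions of $S$ at zero.

The duality also shows that $X$ is the worst case among all processes whose exponential moments it dominates. For linear boundaries this is the classical exponential maximal inequality; see Howard et al.\ (2020), which also gives many examples of such processes.

\begin{corollary}
Let $(Z_t,V_t)$ be right continuous and adapted, with $Z_0=V_0=0$ and $V\geq0$. Suppose that $\exp\{\theta Z_t-\psi(\theta)V_t\}$ is a supermartingale for every $\theta>0$. Then, for $b\in\BB$ and $x>0$,
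\[
P\{Z_t\geq x+b(V_t)\text{ for some }t\}\leq P(\tau_x<\infty)=Ee^{-xT_{0+}}.
\]
Equality holds for $Z=X$ and $V_t=t$.
\end{corollary}

\begin{proof}
Let $\rho$ be the first such $t$. Optional stopping gives
\[
E[k(V_\rho,\theta);\,\rho<\infty]\leq e^{-x\theta},\qquad\theta>0.
\]
For finite $t\geq0$ outside $\TT$ we have $k(t,\theta)\geq1$. Letting $\theta\to\infty$ therefore shows that $V_\rho\in\TT$ almost surely on $\{\rho<\infty\}$. Now put $\theta=T_q$, taken independent of $(Z,V)$, and use \eqref{trans} to obtain
\[
E[e^{-qV_\rho};\,\rho<\infty]\leq Ee^{-xT_q}=Ee^{-q\tau_x}.
\]
Let $q\downarrow0$.
\end{proof}

\section{First passage time for Brownian motion}

For a standard Brownian motion $B$, symmetry allows more to be said. Here $\psi(\theta)=\half\theta^2$ and $\TT=(0,\infty)$. Let $b\in\BB$ be non--decreasing, with subordinator $S$, and for $u>0$ define
\[
R(u)=\inf\{r\geq0:\half r^2\geq\half u^2+S_{u+r}\}.
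\]
Given $S_u$, this is the time $T_y$ for the subordinator $S_{u+\cdot}-S_u$ and the level $y=\half u^2+S_u$. So \eqref{trans} gives
\begin{equation}\label{refl}
Ek(t,R(u))=Ee^{-t(u^2/2+S_u)}=\exp\{-ub(t)-\half u^2t\},\qquad t>0.
\end{equation}
In other words, along the curve the exponential martingale with parameter $-u$ is an average of those with parameter $R(u)$. Note that $R(u)\geq u$, with equality for a flat boundary. Also $R(u)>\lim_{t\to\infty}b(t)/t$ by Lemma~\ref{pair}.

A first use of \eqref{refl} is to obtain the density of the passage time itself. Write $\phi$ and $N$ for the standard normal density and distribution function.

\begin{theorem}
Let $a>0$, $h(t)=a+t\,b(1/t)$ and $I=a+R(a)$. Then $\tau=\inf\{t>0:B_t\geq h(t)\}$ has the possibly defective density
\[
p(t)=\frac1{2t^{3/2}}\,E\Big[I\,\phi\Big(\frac{h(t)-I}{\sqrt t}\Big);\,I<\infty\Big].
\]
\end{theorem}

\begin{proof}
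Expectations involving $I$ are over $\{I<\infty\}$. Put $g(s)=sh(1/s)=as+b(s)$. Then \eqref{refl}, with $u=a$, rearranges to
\begin{equation}\label{image}
E\exp\{Ig(s)-\half I^2s\}=1,\qquad s>0.
\end{equation}
The rest is the usual argument of the method of images (Lerche, 1986). The event $\{\tau\leq t\}$ is the event that the Brownian motion $sB_{1/s}$ reaches $g(s)$ at some $s\geq1/t$. Condition on $B_t=z<h(t)$, and let $\rho$ be the first such $s$. For $v>\lim_{s\to\infty} g(s)/s$, Lemma~\ref{wald} gives
\[
E[e^{vg(\rho)-v^2\rho/2};\,\rho<\infty\mid B_t=z]=e^{vz/t-v^2/(2t)}.
\]
Averaging over $v=I$ and using \eqref{image}, we get $P(\tau\leq t\mid B_t=z)=Ee^{Iz/t-I^2/(2t)}$. Hence
\[
P(\tau\leq t)=1-N\Big(\frac{h(t)}{\sqrt t}\Big)+E\,N\Big(\frac{h(t)-I}{\sqrt t}\Big).
\]
We may differentiate under the expectation, since the derivative is bounded in $I$, locally uniformly in $t$. By \eqref{image}, $E\phi((h(t)-I)/\sqrt t)=\phi(h(t)/\sqrt t)$. So the terms containing the derivative of $h(t)/\sqrt t$ cancel, and $p(t)$ remains.
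\end{proof}

Taking $b(s)=cs^{1-\gamma}$ gives the density for every boundary $a+ct^\gamma$ with $c>0$ and $0<\gamma<1$.

Next, consider an upper boundary $a_++b_+(t)$ and a lower boundary $-a_--b_-(t)$. Here $a_\pm>0$, and $b_\pm$ are any two non--decreasing members of $\BB$. Let $k_\pm$ and $R^\pm(u)$ be the corresponding kernels and random variables. Let $\epsilon_j$ be $+$ for odd $j$ and $-$ for even $j$. Define a Markov chain, independent of $B$, by taking $R_1$ to be the time $T_q$ for $b_+$ and
\[
R_{j+1}=R^{\epsilon_{j+1}}(R_j),
\]
with an independent subordinator at each step and with $\infty$ absorbing.

\begin{theorem}
Let $\tau$ be the first time that $B$ meets either boundary, and put $w=a_++a_-$. For $q>0$,
\[
E[e^{-q\tau};\,\text{exit at the upper boundary}]
=\sum_{n=1}^\infty(-1)^{n-1}E\exp\Big\{-w\sum_{j<n}R_j-a_{\epsilon_n}R_n\Big\}.
\]
The expectations on the right decrease with $n$, and the $n$th is at most $e^{-(n-1)w\sqrt{2q}}$.
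\end{theorem}

\begin{proof}
The last sentence holds because $w>a_\pm$ and $R_j\geq R_1\geq\sqrt{2q}$.

Let $\sigma_n$ be the first time by which $B$ has visited the boundaries $\epsilon_n,\epsilon_{n-1},\dots,\epsilon_1$, in that order. We claim that $Ee^{-q\sigma_n}$ is the $n$th expectation. Put $\rho_{n+1}=0$, and let $\rho_j$ be the first visit to boundary $\epsilon_j$ after $\rho_{j+1}$, so that $\rho_1=\sigma_n$. Define
\[
C_j=E\big[e^{-w(R_1+\dots+R_{j-1})}\,k_{\epsilon_j}(\rho_j,R_j)\big],\qquad1\leq j\leq n.
\]
By \eqref{trans}, $C_1=Ee^{-q\sigma_n}$. Given the chain, with $R_j=r<\infty$, apply Lemma~\ref{wald} to $\epsilon_jB$ from time $s=\rho_{j+1}$. For finite $s$ this gives
\[
E[k_{\epsilon_j}(\rho_j,r)\mid\mathcal F_{\rho_{j+1}}]=\exp\{-ra_{\epsilon_j}+r\epsilon_jB_s-\half r^2s\}.
\]
For $j=n$ the right side is $e^{-ra_{\epsilon_n}}$, so $C_n$ is the $n$th expectation. For $j<n$ it equals
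\[
e^{-wr}\exp\{-rb_{\epsilon_{j+1}}(s)-\half r^2s\}
=e^{-wr}\,Ek_{\epsilon_{j+1}}(s,R^{\epsilon_{j+1}}(r)),
\]
by \eqref{refl}. Hence $C_j=C_{j+1}$, and the claim follows.

We finish by inclusion and exclusion, as for straight lines (Anderson, 1960). If boundary $\epsilon_{n+1}$ is met before the other one, then $\sigma_{n+1}=\sigma_n$. So the terms of $\sum_n(-1)^{n-1}e^{-q\sigma_n}$ cancel in pairs, leaving $e^{-q\tau}$ if the upper boundary is met first and $0$ otherwise. The series converges absolutely in $L_1$, and we may take expectations term by term.
\end{proof}

Finally, the duality itself has a version for a moving ball in any dimension. The ball is allowed to shrink.

\begin{theorem}
Let $b\in\BB$, and let $B$ and $W$ be standard Brownian motions in $\RR^d$, with $B$, $W$ and $Y$ independent. Then \eqref{dual} holds for
\[
\tau_x=\inf\{t:\half|B_t|^2\geq x+b(t)\},\qquad
T_y=\inf\{\theta:\half|W_\theta|^2+Y_\theta\geq y\}.
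\]
\end{theorem}

\begin{proof}
Put $U_t=\half|B_t|^2+\chi(t)$ and $V_\theta=\half|W_\theta|^2+Y_\theta$. Neither process has positive jumps. Replace $k(t,\theta)$ by
\[
K(t,\theta)=\exp\{\langle B_t,W_\theta\rangle-\half t|W_\theta|^2-\half\theta|B_t|^2-\theta\chi(t)\},
\]
which equals $1$ if $t=0$ or $\theta=0$. The proof of \eqref{dual} goes through once we check \eqref{two}, with $\mathcal F$ and $\mathcal G$ now generated by $B$ and $(W,Y)$. We have
\begin{align*}
e^{\theta U_t}K(t,\theta)&=\exp\{\langle B_t,W_\theta\rangle-\half t|W_\theta|^2\},\\
e^{tV_\theta}K(t,\theta)&=\exp\{\langle B_t,W_\theta\rangle-\half\theta|B_t|^2+tY_\theta-\theta\chi(t)\}.
\end{align*}
The first is an exponential martingale in $t$ for fixed $(\theta,W_\theta)$. The second is an exponential martingale in $\theta$ for fixed $(t,B_t)$. As in Lemmas~\ref{wald} and~\ref{pair}, it is enough to show that $U$ and $V$ tend to $\infty$ under the respective changes of measure, from any starting point.

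For the first, let $\theta=T_y<\infty$, so that $B$ acquires the drift $W_\theta$. If $W_\theta\neq0$, then $|B_t|^2$ grows quadratically, while the convex function $\chi$ is bounded below by an affine function. If $W_\theta=0$, then $Y_\theta=y>0$, so $\chi_\infty>0$ and $U_t\geq\chi(t)\to\infty$.

For the second, let $t=\tau_x<\infty$, so that $W$ acquires the drift $B_t$ and $Y_\theta/\theta\to\chi'(t)$. If $B_t\neq0$, then $V$ grows quadratically. If $B_t=0$, then $\chi(t)=x>0$, so $\chi'(t)>0$ and $V_\theta\geq Y_\theta\to\infty$.
\end{proof}

\section{General boundaries}

By Theorem~\ref{mix}, a convex or oscillating curve has in general no dual process. However, one can still sum over the jumps of the dual, if signed intensities and complex jump sizes are allowed. In this section we assume $\psi_\infty=\infty$, which means that $X$ has unbounded variation. Then $\Phi$ is a Bernstein function without drift,
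\[
\Phi(z)=\Phi(0)+\int_0^\infty(1-e^{-zr})\,\nu(\dd r),
\]
and this formula defines it analytically for $\operatorname{Re}z>0$. Let $G_0=1$ and
\[
G_n(v_0,\dots,v_{n-1})=\int_0^{v_0}\dd u_1\int_{u_1}^{v_1}\dd u_2\cdots\int_{u_{n-1}}^{v_{n-1}}\dd u_n.
\]
Up to sign these are values of the polynomials of Gontcharoff (1930), and the bound on them used below is his. They also occur in Picard and Lef\`evre (1996). For Brownian motion, perturbations of a linear boundary were studied through \eqref{fred} by Daniels (2000).

\begin{theorem}
Let $\Pi$ be a complex measure on $\{\operatorname{Re}\lambda\geq0\}$ such that $\int e^{C\Phi(|\lambda|)}|\Pi|(\dd\lambda)<\infty$ for every $C$. Let $a$ be real, and suppose that
\[
h(t)=a-\int e^{-\lambda t}\,\Pi(\dd\lambda)
\]
is real with $h(0)>0$. Put $\tau=\inf\{t:X_t\geq h(t)\}$. Then, for all sufficiently large $q$,
\begin{equation}\label{series}
Ee^{-q\tau}=\sum_{n=0}^\infty\int G_n(v_0,\dots,v_{n-1})\,e^{-av_n}\,\Pi(\dd\lambda_1)\cdots\Pi(\dd\lambda_n),
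\end{equation}
where $v_j=\Phi(q+\lambda_1+\dots+\lambda_j)$. The series converges at least geometrically.
\end{theorem}

\begin{proof}
Let $J$ be the total variation of $\Pi$, which we may assume is positive. Put $c(t)=a-h(t)$ and
\[
L(u,z)=E[e^{-uc(\tau)-z\tau};\,\tau<\infty].
\]
This is analytic for $u\in\mathbb C$ and $\operatorname{Re}z>0$, and $|L(u,z)|\leq e^{J|u|}$. Since $h$ is bounded, Lemma~\ref{wald} gives $L(\Phi(z),z)=e^{-a\Phi(z)}$ for real $z>0$, and hence for $\operatorname{Re}z>0$. Also $\partial_uL(u,z)=-\int L(u,z+\lambda)\,\Pi(\dd\lambda)$. Therefore
\[
L(u,z)=e^{-a\Phi(z)}+\int\Pi(\dd\lambda)\int_u^{\Phi(z)}L(u',z+\lambda)\,\dd u'.
\]
Start from $L(0,q)=Ee^{-q\tau}$ and apply this relation $n$ times, writing $z_n=q+\lambda_1+\dots+\lambda_n$. We obtain the terms of \eqref{series} with index less than $n$, plus the remainder
\[
\int\Pi(\dd\lambda_1)\cdots\Pi(\dd\lambda_n)\int_0^{v_0}\dd u_1\cdots\int_{u_{n-1}}^{v_{n-1}}L(u_n,z_n)\,\dd u_n.
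\]
The estimates below justify the changes in the order of integration.

For $\operatorname{Re}\zeta\geq0$ we have $|1-e^{-\zeta}|\leq\min(2,|\zeta|)\leq3(1-e^{-|\zeta|})$. So for $\operatorname{Re}z\geq q$,
\[
|\Phi(z+\lambda)-\Phi(z)|\leq\omega_q(\lambda):=3\{\Phi(q+|\lambda|)-\Phi(q)\}.
\]
The polygonal path through $0,v_0,\dots,v_n$ thus has length at most $\ell=\Phi(q)+\sum_{j\leq n}\omega_q(\lambda_j)$. The integrands are entire in the $u_j$, so we may integrate along this path, on which $u_1,\dots,u_n$ occur in order. The inner $n$--fold integral is then at most $e^{J\ell}\ell^n/n!$ in modulus. The same bound holds for $G_ne^{-av_n}$, because $e^{-av_n}=L(v_n,z_n)$.

Since $\ell^n/n!\leq(2J)^{-n}e^{2J\ell}$, both the remainder and the term with index $n$ are bounded by
\[
e^{3J\Phi(q)}\,r_q^{\,n},\qquad r_q=\frac1{2J}\int e^{3J\omega_q(\lambda)}\,|\Pi|(\dd\lambda).
\]
By concavity, $\omega_q(\lambda)\leq3\Phi(|\lambda|)$ and $\omega_q(\lambda)\leq3\Phi'(q)|\lambda|$. As $q\to\infty$ we have $\Phi'(q)\to0$, so $r_q\to\half$ by dominated convergence.
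\end{proof}

Since $\Phi(r)=o(r)$, any exponential moment of $|\Pi|$ is sufficient. The theorem therefore covers decaying exponentials and all real--analytic periodic boundaries.

If $\psi(\theta)\geq\theta^\alpha$ for some $\alpha>1$ and all large $\theta$, it also determines the law of $\tau$ on $[0,t_0]$ for every boundary which is real--analytic near $[0,t_0]$. To see this, multiply the boundary by a cutoff function of Gevrey order $s\in(1,\alpha)$, equal to $1$ on $[0,t_0]$. The Fourier transform of the product is $O(\exp(-\varepsilon|\xi|^{1/s}))$ for some $\varepsilon>0$ (Rodino, 1993, Chapter~1), while $\Phi(r)=O(r^{1/\alpha})$. So Fourier inversion provides a suitable $\Pi$ on the imaginary axis, with $a=0$.

\section{Conclusion}

For curves in $\BB$, the transpose of the first passage Fredholm equation is again a first passage equation, and each of the two solves the other. This extends \eqref{flat} from straight lines to $\BB$, for all L\'evy processes without positive jumps and jointly over all levels. No larger class of curves has this property.

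Some questions remain. When $b$ is not non--decreasing, the identity holds but the dual problem need not be easier than the original one. The series \eqref{series} has only been shown to converge for large $q$, although this is enough to determine the law. The absence of positive jumps is essential to our proof, since an overshoot changes \eqref{fred}. It would be interesting to know whether the maximum is still a mixture of exponentials when positive jumps with a completely monotone density are allowed.

\section*{References}
{\small\parindent=0pt\parskip=3pt

Alili, L. and Patie, P. (2010). Boundary-crossing identities for diffusions having the time-inversion property. \emph{J. Theoret. Probab.}, 23:65--84.

Anderson, T.~W. (1960). A modification of the sequential probability ratio test to reduce the sample size. \emph{Ann. Math. Statist.}, 31:165--197.

Breiman, L. (1967). First exit times from a square root boundary. In \emph{Proc. Fifth Berkeley Symp.}, vol.~II, part~2, 9--16.

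Bryc, W. and Wang, Y. (2018). Dual representations of Laplace transforms of Brownian excursion and generalized meanders. \emph{Statist. Probab. Lett.}, 140:77--83.

Chae, M., Martin, R. and Walker, S.~G. (2017). Applications of an algorithm for solving Fredholm equations of the first kind. arXiv:1709.02695.

Christensen, S., Fischer, S. and Hallmann, O. (2023). Uniqueness of first passage time distributions via Fredholm integral equations. arXiv:2303.05450.

Christensen, S., Hallmann, O. and Klein, M. (2024). On first passage time problems of Brownian motion: the inverse method of images revisited. arXiv:2404.16615.

Daniels, H.~E. (1982). Sequential tests constructed from images. \emph{Ann. Statist.}, 10:394--400.

Daniels, H.~E. (2000). The first crossing-time density for Brownian motion with a perturbed linear boundary. \emph{Bernoulli}, 6:571--580.

Gontcharoff, W. (1930). Recherches sur les d\'eriv\'ees successives des fonctions analytiques. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 47:1--78.

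Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. \emph{Probab. Theory Related Fields}, 81:79--109.

Howard, S.~R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probab. Surv.}, 17:257--317.

Kahale, N. (2008). Analytic crossing probabilities for certain barriers by Brownian motion. \emph{Ann. Appl. Probab.}, 18:1424--1440.

Kyprianou, A.~E. (2014). \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed. Springer.

Lerche, H.~R. (1986). \emph{Boundary Crossing of Brownian Motion}. Springer.

Novikov, A.~A. (1981). A martingale approach to first passage problems and a new condition for Wald's identity. In \emph{Stochastic Differential Systems}, 146--156. Springer.

Peskir, G. (2002). On integral equations arising in the first-passage problem for Brownian motion. \emph{J. Integral Equations Appl.}, 14:397--423.

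Picard, P. and Lef\`evre, C. (1996). First crossing of basic counting processes with lower non-linear boundaries: a unified approach through pseudopolynomials (I). \emph{Adv. Appl. Probab.}, 28:853--876.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.}, 41:1410--1429.

Rodino, L. (1993). \emph{Linear Partial Differential Operators in Gevrey Spaces}. World Scientific.

Salminen, P. (1988). On the first hitting time and the last exit time for a Brownian motion to/from a moving boundary. \emph{Adv. Appl. Probab.}, 20:411--426.

Shepp, L.~A. (1967). A first passage problem for the Wiener process. \emph{Ann. Math. Statist.}, 38:1912--1914.

Steutel, F.~W. (1967). Note on the infinite divisibility of exponential mixtures. \emph{Ann. Math. Statist.}, 38:1303--1305.
\par}

\end{document}
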